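\documentclass[amsmath,amssymb,10pt,notitlepage]{revtex4-1}
\usepackage[paperwidth=210mm,paperheight=297mm,centering,hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsfonts,amsthm,bbm,braket}

\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\fC}{{\mathfrak C}}
\newcommand{\fI}{{\mathfrak I}}
\newcommand{\fP}{{\mathfrak P}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\one}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KS}{K_{\rightarrow,SMI}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
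\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Finite approximation of quantum side information, and secret-key distillation against eavesdroppers of unbounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider secret-key distillation from compound memoryless quantum sources when no bound on the eavesdropper's dimension is available. Our main result is a finite approximation theorem. For each $d$ and $\epsilon>0$, the quantum channels with input dimension $d$ and arbitrary finite output dimension fall into finitely many classes. Exchanging a channel for another one from its class changes each conditional mutual information between a reference and the outputs of $n$ uses by at most $n\epsilon$, for all $n$ and all inputs. The number of classes is at most doubly exponential in a polynomial of $d/\epsilon$, and for $d\geq 8$ doubly exponential growth in a power of $1/\epsilon$ is necessary. We apply this to compound classical-quantum-quantum sources with forward communication, a fixed receiver space, and a sender who knows her marginal. The capacity formula of Boche and Jan\ss en remains valid, it converges at a speed depending only on the sender's alphabet, and a bounded number of members of the source determines the capacity up to $\epsilon$. For fully quantum sources with fixed legitimate systems, the eavesdroppers can be replaced by members of a finite list at a cost of $\epsilon$, also under two-way communication. Moreover, the regularized formulas for the classical, private and quantum capacities converge uniformly over all channels of a given input dimension. The speeds of convergence obtained are not explicit.
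\end{abstract}
\maketitle

\section{Introduction}
Two parties who observe a correlated source can turn their observations into a secret key by public discussion \cite{ahlswede93,maurer93}. If the source is memoryless, quantum, and perfectly known, the optimal rate under forward communication is given by a multi-letter formula of Devetak and Winter \cite{devetak05}. Boche and Jan\ss en \cite{boche16} removed the assumption of perfect knowledge. They treated compound classical-quantum-quantum (cqq) sources, where the generating density matrix is only known to belong to a given set. Their method is to approximate this set by finitely many states.

One assumption on the adversary remains in their model. All states live on one finite-dimensional Hilbert space, and the size of the approximating nets grows with the dimension of the eavesdropper's system. The legitimate parties can inspect their own devices, but they cannot verify this dimension. The question therefore is whether an adversary who is free to choose her Hilbert space can behave in infinitely many substantially different ways.

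For one fixed preprocessing of the source this causes no difficulty, since privacy amplification does not depend on the eavesdropper's dimension. The capacity, however, is an optimization over preprocessings of all blocklengths. There could be a sequence of larger and larger eavesdroppers, against which longer and longer preprocessings are needed to get close to capacity. The capacity of a compound source could then lie far below that of each of its finite subsets, even if the legitimate marginal is known. For classical eavesdroppers this is excluded, because each of them can be simulated, up to a small error and in both directions, by a member of a finite list. For quantum eavesdroppers no such list exists (Proposition \ref{prop:lecam}).

The contributions of this paper are the following. We show that a finite list does exist if channels are compared by the information they deliver. All channels with input dimension $d$ can be sorted into finitely many classes, whatever their output dimension. Two channels in one class give the same conditional mutual informations up to $\epsilon$ per use, at every blocklength, for every input state, and in the presence of any other quantum system (Theorem \ref{thm:main}). We give an explicit doubly exponential bound on the number of classes and show that, for $d\geq8$, a bound of this type cannot be avoided.

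Three consequences are derived. First, for compound cqq sources with a fixed receiver space and sender marginal information, the capacity formula of \cite{boche16} holds with eavesdroppers of unbounded dimension. It converges uniformly over all sources with a given sender alphabet, and the capacity is determined up to $\epsilon$ by a bounded number of members (Theorem \ref{thm:cqq}). Second, for fully quantum compound sources with fixed legitimate systems, eavesdroppers from a finite list suffice up to $\epsilon$, for forward and for interactive protocols (Theorem \ref{thm:interactive}). Third, the regularizations in the classical, private and quantum capacity formulas converge uniformly over all channels of a given input dimension (Theorem \ref{thm:channels}). A superadditivity gap of fixed size can thus survive to arbitrarily large blocklengths only if the input grows. Enlarging the output or the environment is not enough.

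The proof rests on a separation of variables. We approximate a relative entropy by finitely many integrals of traces of resolvent products. A Mellin transform turns the resolvents into complex powers, and these factorize over the reference system and the channel output. The channel then enters only through finitely many bounded analytic functions, which can be tabulated to finite precision.

\subsection*{Related work}
Leung and Smith \cite{leung09} proved continuity of channel capacities by exchanging one channel use at a time, and we use their telescoping argument. Shirokov \cite{shirokov19} obtained continuity bounds which depend only on the input dimension. Lemma \ref{lem:J} is a bound of this type. Together with compactness, such bounds give uniform convergence of regularizations when input and output dimensions are both fixed. See \cite[Theorem S19]{das26} for a recent statement of this kind on distillable entanglement. They do not cover unbounded outputs, where compactness fails. Recent universal protocols \cite{watanabe26,takagi26} likewise work in fixed dimension, and compound channels with energy constraints are treated in \cite{cacioppo21}. The regularizations are really needed, for cq wiretap channels \cite{tikku20,hayashi26} as well as for quantum channels \cite{cubitt15,elkouss15}.

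The distance we use is a symmetric, approximate version of the less noisy comparison with a quantum reference \cite{watanabe12,hirche22}. Compactness of classical experiments with a finite parameter set goes back to Blackwell and Le Cam, see \cite{torgersen91}. The lack of dimension bounds for auxiliary quantum systems was discussed in \cite{beigi14}. Brown, Fawzi and Fawzi \cite{brown24} approximate single conditional entropies by noncommutative polynomial optimization, without reference to dimension. The closest relative of Theorem \ref{thm:main} that we know is Junge's theorem on the exchange of ultralimits in tensor products of noncommutative $L_p$-spaces \cite{junge04}, which we do not use. Representations by complex powers are familiar from multiple operator integrals \cite{potapov13} and multivariate trace inequalities \cite{sutter17}. We are not aware of an earlier finite approximation theorem for quantum mutual informations that is uniform in the output dimension, the reference system and the blocklength.

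\subsection*{Outline}
Section \ref{sect:notation} fixes notation and introduces the information distance. Section \ref{sect:results} contains the definitions and the main results. The approximation theorem is proven in Section \ref{sect:approx}. We apply it to secret-key distillation in Section \ref{sect:key} and to channel capacities in Section \ref{sect:channels}. In Section \ref{sect:discussion} we prove the lower bound on the number of classes, rule out approximation by simulation, and compare with the classical case. The appendix contains the privacy amplification argument.

\section{Notation and preliminary results}\label{sect:notation}
Each Hilbert space in this paper has finite dimension, but no common bound on the dimensions is assumed unless stated. We write $\log$ for the binary and $\ln$ for the natural logarithm. The symbols $S$, $I$ and $D$ denote von Neumann entropy, quantum mutual information and relative entropy in bits, and $h$ is the binary entropy. We set $g(r):=(1+r)\log(1+r)-r\log r$. This function is increasing, and $g(r)\leq r\log(4/r)$ for $0<r\leq1$. The set of probability distributions on a finite alphabet $\cX$ is $\fP(\cX)$, and $[N]:=\{1,\dots,N\}$.

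By $\fC_d$ we denote the set of all completely positive and trace preserving maps $\cL(\CC^d)\to\cL(\CC^N)$, where $N\in\NN$ is arbitrary. A classical-quantum (cq) channel on $\cX$ is regarded as a member of $\fC_{|\cX|}$ which first measures in the canonical basis.

\begin{definition}\label{def:distance}
The \emph{information distance} of $\cN,\cN'\in\fC_d$, with output systems $E$ and $E'$, is
\begin{align*}
\Delta(\cN,\cN'):=\sup_{\omega}\ \big|I\big(R;E|T,(\id\otimes\cN)(\omega)\big)-I\big(R;E'|T,(\id\otimes\cN')(\omega)\big)\big|.
\end{align*}
The supremum is over all quantum systems $R,T$ and all states $\omega$ on $\cH_R\otimes\cH_T\otimes\CC^d$.
\end{definition}
This is a pseudometric on $\fC_d$. We write $\Delta_H$ for the induced Hausdorff distance of nonempty subsets.

\begin{lemma}\label{lem:tensor}
It holds $\Delta(\cN\otimes\cM,\cN'\otimes\cM')\leq\Delta(\cN,\cN')+\Delta(\cM,\cM')$. In particular, $\Delta(\cN^{\otimes n},\cN'^{\otimes n})\leq n\Delta(\cN,\cN')$.
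\end{lemma}
\begin{proof}
Let $G$ be the output of $\cM$. In the chain rule $I(R;EG|T)=I(R;G|T)+I(R;E|TG)$, the first term does not depend on $\cN$. The second changes by at most $\Delta(\cN,\cN')$ if $\cN$ is replaced by $\cN'$. Then exchange $\cM$ in the same way.
\end{proof}

For $\cN\in\fC_d$ and a state $\omega$ on $\cH_T\otimes\cH_A$, $\cH_A=\CC^d$, we define
\begin{align*}
J(\cN,\omega):=D\big((\id\otimes\cN)(\omega)\,\big\|\,\omega_T\otimes\cN(\one/d)\big).
\end{align*}
\begin{lemma}\label{lem:J}
For each $\cN\in\fC_d$ the following statements hold.
\begin{enumerate}
\item $I(R;E|T,(\id\otimes\cN)(\omega))=J(\cN,\omega_{RTA})-J(\cN,\omega_{TA})$, where $RT$ is the reference system in the first term.
\item $\omega\leq d^2\,\omega_T\otimes\one/d$, and $0\leq J(\cN,\omega)\leq2\log d$.
\item If $\frac12\|\omega-\omega'\|_1\leq r\leq 1$, then $|J(\cN,\omega)-J(\cN,\omega')|\leq2r\log d+g(r)$.
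\end{enumerate}
\end{lemma}
\begin{proof}
With $\rho=(\id\otimes\cN)(\omega)$ we have $J(\cN,\omega)=-S(E|T,\rho)-\tr\,\rho_E\log\cN(\one/d)$, which gives the first claim. The state $\omega_T\otimes\one/d$ is the average of the $d^2$ conjugates of $\omega$ by Weyl unitaries on $A$, and one of these is $\omega$. This gives the second claim.

For the third we follow \cite{winter16}. The formula for $J$ shows that $J$ is convex in $\omega$, and that its value on a mixture with weights $t,1-t$ is at least the mixture of the values minus $h(t)$. We may assume $r=\frac12\|\omega-\omega'\|_1>0$. There are states $\omega_\pm$ with $\omega+r\omega_-=\omega'+r\omega_+$. Evaluating $J$ on the normalization of this matrix gives
\begin{align*}
J(\cN,\omega)+rJ(\cN,\omega_-)-(1+r)h\big(\tfrac{r}{1+r}\big)\leq J(\cN,\omega')+rJ(\cN,\omega_+).
\end{align*}
Since $(1+r)h(\frac r{1+r})=g(r)$, the claim follows from the second one and symmetry.
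\end{proof}

\section{Basic definitions and main results}\label{sect:results}
\subsection{Source model}
We fix finite-dimensional spaces $\cH_A$ and $\cH_B$ for the legitimate parties. A \emph{compound source} is a nonempty set $\fI$ of states $\rho$ on $\cH_A\otimes\cH_B\otimes\cH_{E}$, where \emph{the space $\cH_E$ may depend on $\rho$}. At blocklength $n$ the source emits $\rho^{\otimes n}$ for some $\rho\in\fI$, which may be known to the eavesdropper. We call $\fI$ a \emph{cqq source} on an alphabet $\cX$, $|\cX|\geq2$, if each member has the form
\begin{align*}
\rho=\sum_{x\in\cX}p(x)\ket{x}\bra{x}\otimes V(x).
\end{align*}
For each member we fix such a pair $(p,V)$, and we write $V_B,V_E$ for the marginal channels of $V$. The set of sender marginals which occur is $\cP_\fI$. For $p\in\cP_\fI$ we put
\begin{align*}
\cB_p:=\{V_B:(p,V)\in\fI\},\qquad\cE_p:=\{V_E:(p,V)\in\fI\}.
\end{align*}

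\subsection{Secret-key distillation: Definitions and results}
An $(n,M,L)$ \emph{protocol} consists of finitely many rounds of local operations and public classical communication on $A^nB^n$. It produces a transcript $\Lambda\in[L]$ and keys $K,K'\in[M]$ for $A$ and $B$. It is a \emph{forward} protocol if only $A$ sends messages. On a cqq source, a forward protocol is given by a stochastic matrix from $\cX^n$ to $[L]\times[M]$ and a POVM on $\cH_B^{\otimes n}$ for each message. With \emph{sender marginal information} (SMI), the stochastic matrix may depend on $p\in\cP_\fI$.

\begin{definition}\label{def:capacity}
An $(n,M,L)$ protocol is an $(n,M,L,\lambda)$ protocol for $\fI$ if, for every member of $\fI$,
\begin{align*}
\Pr(K\neq K')\leq\lambda\qquad\text{and}\qquad\log M-S(K|\Lambda E^n)\leq\lambda.
\end{align*}
A rate $R$ is \emph{achievable} if for all $\lambda,\delta>0$ there is an $R_c<\infty$ such that, for all large $n$, there are $(n,M,L,\lambda)$ protocols with $\log M\geq n(R-\delta)$ and $\log L\leq nR_c$. The suprema of the rates achievable by general protocols, forward protocols, and forward protocols with SMI are denoted $K_\leftrightarrow(\fI)$, $K_\rightarrow(\fI)$ and $\KS(\fI)$.
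\end{definition}
The second condition is the strong security criterion of \cite{boche16}, because $\log M-S(K|\Lambda E^n)=\log M-H(K)+I(K;\Lambda E^n)$. For $p\in\fP(\cX)$ and nonempty sets $\cB,\cE$ of cq channels on $\cX$ define
\begin{align*}
F_k(p,\cB,\cE):=\frac1k\ \sup_{T\leftarrow U\leftarrow X^k}\Big(\inf_{V\in\cB}I(U;B^k|T)-\sup_{W\in\cE}I(U;E^k|T)\Big).
\end{align*}
Here $X^k$ has distribution $p^k$, the supremum is over classical Markov chains with finite alphabets, and $B^k,E^k$ are the outputs of $V^{\otimes k},W^{\otimes k}$ on input $X^k$. For a cqq source we set
\begin{align*}
F_k(\fI):=\inf_{p\in\cP_\fI}F_k(p,\cB_p,\cE_p).
\end{align*}
This is the quantity $\frac1kK^{(1)}_\rightarrow(\fI^{\otimes k})$ of \cite{boche16}. We will use the following result.

\begin{theorem}[Boche and Jan\ss en \cite{boche16}]\label{thm:bj}
If all members of a cqq source $\fI$ live on one finite-dimensional space, then $\KS(\fI)=\lim_{k\to\infty}F_k(\fI)$.
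\end{theorem}

The next four theorems are the main results of this paper. Let $N(d,\epsilon)$ be the least number of sets of $\Delta$-diameter at most $\epsilon$ into which $\fC_d$ can be partitioned. We call the sets of such a partition \emph{$\epsilon$-classes}.

\begin{theorem}[Finite approximation]\label{thm:main}
The number $N(d,\epsilon)$ is finite for all $d$ and $\epsilon>0$. There is a universal constant $C$ such that for $d\geq2$ and $0<\epsilon\leq\frac12$
\begin{align*}
\log\log N(d,\epsilon)\leq C\,\frac{d^2}{\epsilon}\,\log^4\frac d\epsilon .
\end{align*}
\end{theorem}
By Lemma \ref{lem:tensor}, two channels in one $\epsilon$-class satisfy
\begin{align}
|I(R;E^n|T)-I(R;E'^n|T)|\leq n\epsilon\label{eq:nletter}
\end{align}
for every $n$ and every input state on $RTA^n$.

\begin{theorem}[Compound cqq sources]\label{thm:cqq}
Let $\epsilon,\lambda>0$. There are numbers $k_0=k_0(|\cX|,\epsilon)$ and $n_0=n_0(|\cX|,\dim\cH_B,\epsilon,\lambda)$ such that the following holds for every cqq source $\fI$ on $\cX$ with receiver space $\cH_B$ and eavesdroppers of arbitrary dimensions.
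\begin{enumerate}
\item $\KS(\fI)=\lim_{k\to\infty}F_k(\fI)$.
\item $0\leq\KS(\fI)-F_k(\fI)\leq\epsilon$ for all $k\geq k_0$.
\item There is a subset $\fI_0\subset\fI$ of at most $2N(|\cX|,\epsilon/3)$ members, all with the same sender marginal, such that $\KS(\fI)\leq K_\rightarrow(\fI_0)\leq\KS(\fI)+\epsilon$.
\item For each $n\geq n_0$ there is an $(n,M,L,\lambda)$ forward protocol with SMI for $\fI$ with $\log M\geq n(\KS(\fI)-\epsilon)$.
\end{enumerate}
\end{theorem}
If all members have the same sender marginal, then SMI is void and these are statements about $K_\rightarrow$. In particular, the Devetak--Winter formula for a known cqq source converges at a speed which depends on $|\cX|$ alone.

\begin{remark}
For general $\fI$, the third claim fails if $\KS$ is replaced by $K_\rightarrow$. The irregular source constructed in \cite{boche16} has $K_\rightarrow=0$ and $\KS=1$. Its finite subsets are regular, so by the results of that paper each of them has forward capacity at least one.
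\end{remark}

For the next theorem let $d:=\dim\cH_A\cdot\dim\cH_B$. For each state on $AB$ fix a purification on $\cH_A\otimes\cH_B\otimes\CC^d$. Every tripartite state $\rho$ can be written as $(\id\otimes\cN_\rho)(\psi)$, where $\psi$ is the purification of $\rho_{AB}$ and $\cN_\rho\in\fC_d$. Choose one representative in each $\epsilon$-class of $\fC_d$. Let $\hat\rho$ be the state obtained by replacing $\cN_\rho$ with the representative of its class.

\begin{theorem}[Fully quantum sources]\label{thm:interactive}
Let $K$ be $K_\rightarrow$ or $K_\leftrightarrow$. Every compound source $\fI$ on the fixed spaces $\cH_A,\cH_B$ satisfies
\begin{align*}
\big|K(\fI)-K(\{\hat\rho:\rho\in\fI\})\big|\leq\epsilon.
\end{align*}
If all members of $\fI$ have the same marginal on $AB$, then there is a subset $\fI_0\subset\fI$ of at most $N(d,\epsilon)$ members with $K(\fI)\leq K(\fI_0)\leq K(\fI)+\epsilon$.
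\end{theorem}
The second statement applies, for instance, to device-independent key distribution under collective attacks. There the legitimate parties hold classical data with a known distribution, and $\fI$ consists of all finite-dimensional attacks compatible with it. Up to $\epsilon$, the best rate of two-way postprocessing is determined by a number of attacks which depends only on $\epsilon$ and the alphabet sizes.

Finally, let $C,P,Q$ be the classical, private and quantum capacities of a channel $\cN$. Each $\Gamma\in\{C,P,Q\}$ satisfies $\Gamma(\cN)=\lim_k\frac1k\Gamma^{(1)}(\cN^{\otimes k})=\sup_k\frac1k\Gamma^{(1)}(\cN^{\otimes k})$, see \cite{wilde17}, where
\begin{align}
C^{(1)}=\sup I(U;B),\qquad P^{(1)}=\sup\big(I(U;B)-I(U;E)\big),\qquad Q^{(1)}=\sup\big(I(R;B)-S(R)\big).\label{eq:oneletter}
\end{align}
Here $B$ is the output of $\cN$ and $E$ is the output of a complementary channel $\cN^c$. The first two suprema are over input ensembles with classical label $U$, and the third is over pure input states with reference $R$.

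\begin{theorem}[Channel capacities]\label{thm:channels}
For each $d$ and $\epsilon>0$ there are numbers $k_0$ and $d'$ such that the following holds for every $\cN\in\fC_d$.
\begin{enumerate}
\item $\Gamma(\cN)-\frac1k\Gamma^{(1)}(\cN^{\otimes k})\leq\epsilon$ for all $k\geq k_0$ and $\Gamma\in\{C,P,Q\}$.
\item There is an $\cN'\in\fC_d$ of output dimension at most $d'$ with $|\Gamma(\cN\otimes\cM)-\Gamma(\cN'\otimes\cM)|\leq\epsilon$ for every channel $\cM$ and $\Gamma\in\{C,P,Q\}$.
\end{enumerate}
\end{theorem}
\begin{remark}
The proofs give no explicit values for $k_0$, $n_0$ or $d'$. For $k_0$ in Theorem \ref{thm:channels} this is unavoidable. A computable bound on $k_0(d,\epsilon)$ would give an algorithm which approximates the quantum capacity, and by \cite{uncomputable26} there is none.
\end{remark}

\section{Finite approximation of quantum side information}\label{sect:approx}
In this section we prove Theorem \ref{thm:main}. The case $d=1$ is trivial, so let $d\geq2$ and $q:=d^2-1$. Let $W_0=\one,W_1,\dots,W_q$ be the Weyl unitaries on $\CC^d$, so that $\tr\,W_x^*W_{x'}=d\,\delta_{xx'}$. For a channel $\cN\in\fC_d$ and a state $\omega$ on $\cH_T\otimes\CC^d$ put
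\begin{align*}
\eta:=\cN(\one/d),\qquad\tau:=\omega_T,\qquad\sigma:=\tau\otimes\eta,\qquad\rho:=(\id\otimes\cN)(\omega).
\end{align*}
Restricting to supports, we may assume that $\eta$ and $\tau$ are invertible. For $x\in[q]$ define
\begin{align*}
a_x:=\eta^{-1/2}\,\cN(W_x/d)\,\eta^{-1/2},\qquad m_x:=\tau^{-1/2}\,\tr_A\big[\omega(\one\otimes W_x^*)\big]\,\tau^{-1/2}.
\end{align*}
These matrices are images of unitaries under unital positive maps, hence $\|a_x\|,\|m_x\|\leq1$. Expanding $\omega$ in the Weyl basis gives
\begin{align}
b:=\sigma^{-1/2}(\rho-\sigma)\sigma^{-1/2}=\sum_{x=1}^qm_x\otimes a_x,\qquad\|b\|\leq q.\label{eq:b}
\end{align}
For $t>0$ and integers $k\geq2$ we set
\begin{align*}
b_t:=\Big(\frac{\sigma}{\sigma+t}\Big)^{1/2}b\,\Big(\frac{\sigma}{\sigma+t}\Big)^{1/2},\qquad M_k(\cN,\omega):=\int_0^\infty\tr\,b_t^k\,dt .
\end{align*}
We call $\omega$ \emph{$\gamma$-mixed} if $\omega\geq\gamma\,\tau\otimes\one/d$. In this case $\rho\geq\gamma\sigma$, so $b$ and all $b_t$ have their spectra in $[\gamma-1,q]$. The first lemma approximates $J$ by finitely many of the numbers $M_k$.

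\begin{lemma}\label{lem:poly}
Let $0<\gamma\leq\frac12$, and let $\kappa\geq2$ be an integer with $\beta:=\frac2\gamma e^{-2(\kappa-1)\sqrt\gamma/d}\leq1$. There are real numbers $c_2,\dots,c_\kappa$ with $\sum_k|c_k|\leq6^\kappa$ such that, for all $\cN\in\fC_d$ and all $\gamma$-mixed $\omega$,
\begin{align*}
\Big|(\ln2)\,J(\cN,\omega)-\sum_{k=2}^\kappa c_kM_k(\cN,\omega)\Big|\leq\tfrac12\beta q^2.
\end{align*}
\end{lemma}
\begin{proof}
We have $\one+b_t=(\sigma+t)^{-1/2}(\rho+t)(\sigma+t)^{-1/2}$. Taking determinants gives
\begin{align*}
\tr\big[b_t-\ln(\one+b_t)\big]&=\tr\big[(\rho-\sigma)(\sigma+t)^{-1}\big]-\tr\ln(\rho+t)+\tr\ln(\sigma+t)\\
&=-\frac d{dt}\tr\big[(\rho+t)\big(\ln(\rho+t)-\ln(\sigma+t)\big)\big].
\end{align*}
The last trace equals $(\ln2)J(\cN,\omega)$ at $t=0$, and it tends to $\tr(\rho-\sigma)=0$ as $t\to\infty$. Consequently
\begin{align}
(\ln2)\,J(\cN,\omega)=\int_0^\infty\tr\big[b_t^2\,\varphi(b_t)\big]dt,\qquad\varphi(u):=\frac{u-\ln(1+u)}{u^2}=\int_0^1\frac{s\,ds}{1+su}.\label{eq:integral}
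\end{align}
The total weight in this formula is bounded independently of all dimensions. Indeed, let $s_i$ be the eigenvalues of $\sigma$, and write $b_{ij}$ for the entries of $b$ in an eigenbasis. Since $\int_0^\infty s^2(s+t)^{-2}dt=s$, the Cauchy--Schwarz inequality gives
\begin{align}
M_2=\sum_{i,j}|b_{ij}|^2\int_0^\infty\frac{s_is_j\,dt}{(s_i+t)(s_j+t)}\leq\sum_{i,j}|b_{ij}|^2\,\frac{s_i+s_j}2=\tr\,\sigma b^2\leq q^2.\label{eq:M2}
\end{align}
It remains to approximate $\varphi$. With the Chebyshev polynomials $\mathsf T_j$, define a polynomial $f$ of degree $\kappa-2$ by
\begin{align*}
1-vf(v)=\mathsf T_{\kappa-1}\Big(\frac{d^2+\gamma-2v}{d^2-\gamma}\Big)\Big/\,\mathsf T_{\kappa-1}\Big(\frac{d^2+\gamma}{d^2-\gamma}\Big).
\end{align*}
The denominator is at least $\frac12\big(\frac{d+\sqrt\gamma}{d-\sqrt\gamma}\big)^{\kappa-1}\geq\frac12e^{2(\kappa-1)\sqrt\gamma/d}$. Hence $|1/v-f(v)|\leq\beta$ on $[\gamma,d^2]$. For $u\in[\gamma-1,q]$ and $s\in[0,1]$, the number $1+su$ lies in this interval. Therefore the polynomial
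\begin{align*}
\tilde\varphi(u):=\int_0^1s\,f(1+su)\,ds=:\sum_{k=2}^\kappa c_ku^{k-2}
\end{align*}
satisfies $|\varphi-\tilde\varphi|\leq\beta/2$ on $[\gamma-1,q]$. Together with (\ref{eq:integral}) and (\ref{eq:M2}) this proves the approximation.

To bound the coefficients, note that $0\leq\varphi\leq1$ on $[-\frac12,\frac12]$, so $|\tilde\varphi(u/2)|\leq2$ on $[-1,1]$. The Chebyshev coefficients of $u\mapsto\tilde\varphi(u/2)$ are then at most $4$ in modulus. The moduli of the monomial coefficients of $\mathsf T_j$ sum to at most $3^j$. Thus $\sum_k|c_k|\leq2^{\kappa-2}\cdot4\sum_{j=0}^{\kappa-2}3^j\leq6^\kappa$.
\end{proof}

The resolvents of $\tau\otimes\eta$ in the definition of $M_k$ couple the reference system to the channel. The next lemma removes this coupling. For $y\in\RR^{k-1}$ put $y_k:=-\sum_{j<k}y_j$ and $z_j:=\frac1k+iy_j$ for $j\in[k]$. For $x\in[q]^k$ define
\begin{align*}
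G_\cN(x,y):=\tr\big[\eta^{z_1}a_{x_1}\cdots\eta^{z_k}a_{x_k}\big],\qquad G_\omega(x,y):=\tr\big[\tau^{z_1}m_{x_1}\cdots\tau^{z_k}m_{x_k}\big].
\end{align*}
The first function depends only on $\cN$, and the second only on $\omega$. Let $\mu_k$ be the probability measure on $\RR^{k-1}$ with density $\prod_{j<k}1/\cosh(\pi y_j)$.

\begin{lemma}\label{lem:factor}
For each $k\geq2$ there is a function $\chi_k:\RR^{k-1}\to\CC$ with $|\chi_k|\leq k^k$ such that, for all $\cN$ and $\omega$,
\begin{align*}
M_k(\cN,\omega)=\sum_{x\in[q]^k}\int\chi_k(y)\,G_\omega(x,y)\,G_\cN(x,y)\,d\mu_k(y).
\end{align*}
\end{lemma}
\begin{proof}
The function $f(v):=e^{v/k}/(1+e^v)$ has the Fourier transform
\begin{align*}
\hat f(y):=\int_\RR f(v)e^{iyv}dv=\frac{\pi}{\sin\pi(\frac1k+iy)}
\end{align*}
by Euler's beta integral. Both $f$ and $\hat f$ decay exponentially. For $s_1,\dots,s_k>0$, the substitution $t=e^v$ gives
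\begin{align*}
\int_0^\infty\prod_{j=1}^k\frac{s_j}{s_j+t}\,dt=\prod_{j=1}^ks_j^{1/k}\int_\RR\prod_{j=1}^kf(v-\ln s_j)\,dv.
\end{align*}
Insert the Fourier inversion formula for the first $k-1$ factors and integrate over $v$. This yields
\begin{align}
\int_0^\infty\prod_{j=1}^k\frac{s_j}{s_j+t}\,dt=(2\pi)^{1-k}\int_{\RR^{k-1}}\prod_{j=1}^k\hat f(y_j)\,s_j^{z_j}\ dy=\int\chi_k(y)\prod_{j=1}^ks_j^{z_j}\,d\mu_k(y),\label{eq:mellin}
\end{align}
where $\chi_k(y):=(2\pi)^{1-k}\hat f(y_k)\prod_{j<k}\hat f(y_j)\cosh(\pi y_j)$. For real $y$ we have
\begin{align*}
|\sin\pi(\tfrac1k+iy)|^2=\sin^2\tfrac\pi k+\sinh^2\pi y\geq\sin^2\tfrac\pi k\,\cosh^2\pi y,\qquad\sin\tfrac\pi k\geq\tfrac2k.
\end{align*}
Hence $|\hat f(y)|\cosh\pi y\leq\pi k/2$, and $|\chi_k|\leq2\pi(k/4)^k\leq k^k$.

Now write $\tr\,b_t^k=\tr\big(\frac\sigma{\sigma+t}\,b\big)^k$ as a finite sum in an eigenbasis of $\sigma$, and apply (\ref{eq:mellin}) to each term. We obtain
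\begin{align*}
M_k(\cN,\omega)=\int\chi_k(y)\,\tr\big[\sigma^{z_1}b\cdots\sigma^{z_k}b\big]\,d\mu_k(y).
\end{align*}
The claim follows from $\sigma^z=\tau^z\otimes\eta^z$ and (\ref{eq:b}).
\end{proof}

\begin{lemma}\label{lem:lipschitz}
It holds $|G_\cN|\leq1$, $|G_\omega|\leq1$, and $|G_\cN(x,y)-G_\cN(x,y')|\leq k\|y-y'\|_1$ for $x\in[q]^k$.
\end{lemma}
\begin{proof}
The function $\tilde G(z):=\tr[\eta^{z_1}a_{x_1}\cdots\eta^{z_k}a_{x_k}]$ is entire on $\CC^k$. If $\mathrm{Re}\,z_j>0$ for all $j$ and $\sum_j\mathrm{Re}\,z_j=1$, then H\"older's inequality for Schatten norms gives
\begin{align*}
|\tilde G(z)|\leq\prod_{j=1}^k\|\eta^{z_j}\|_{1/\mathrm{Re}\,z_j}\,\|a_{x_j}\|\leq1,
\end{align*}
because $\tr\,\eta=1$. The same argument applies to $G_\omega$. Now fix $z$ with all real parts equal to $1/k$, and let $j<k$. If we replace $z_j,z_k$ by $z_j+w,z_k-w$, we obtain a holomorphic function of $w$ which is bounded by one for $|w|<1/k$. Cauchy's estimate shows $|\partial G_\cN/\partial y_j|\leq k$.
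\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to consider $\epsilon\leq\frac12$. Put $\ell:=\log(d/\epsilon)\geq2$. All implied constants below are universal. Choose $\gamma:=c\,\epsilon/\ell$ with a universal constant $c\in(0,1)$ so small that
\begin{align}
2\gamma\log d+g(\gamma)\leq\gamma\log(4d^2/\gamma)\leq\epsilon/10.\label{eq:gamma}
\end{align}
Let $\kappa\geq2$ be the least integer for which the number $\beta$ of Lemma \ref{lem:poly} satisfies $\beta q^2\leq\epsilon/10$. Then $\kappa=O(d\,\epsilon^{-1/2}\ell^{3/2})$. Define
\begin{align*}
\theta:=\frac{\epsilon}{30\,(6q\kappa)^\kappa},\qquad H:=\lceil\kappa^2/\theta\rceil,\qquad Y:=\lceil\ln(3\kappa/\theta)\rceil.
\end{align*}
Partition the closed unit disc into at most $16/\theta^2$ cells of diameter at most $\theta$. We put two channels into the same class if the values $G_\cN(x,y)$ and $G_{\cN'}(x,y)$ lie in the same cell whenever
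\begin{align*}
2\leq k\leq\kappa,\qquad x\in[q]^k,\qquad y\in\big(H^{-1}\ZZ\cap[-Y,Y]\big)^{k-1}.
\end{align*}

Let $\cN,\cN'$ be in one class. Each point of $[-Y,Y]^{k-1}$ has $\|\cdot\|_1$-distance at most $k/(2H)$ from the grid. By Lemma \ref{lem:lipschitz}, $|G_\cN-G_{\cN'}|\leq\theta+\kappa^2/H\leq2\theta$ on this cube. On its complement the difference is at most $2$, and the complement has $\mu_k$-measure at most $\frac4\pi\kappa e^{-\pi Y}\leq\theta/2$. Lemma \ref{lem:factor} therefore gives, for every $\omega$ and $2\leq k\leq\kappa$,
\begin{align*}
|M_k(\cN,\omega)-M_k(\cN',\omega)|\leq3\theta\,(q\kappa)^\kappa.
\end{align*}
For $\gamma$-mixed $\omega$, Lemma \ref{lem:poly} now shows
\begin{align*}
(\ln2)\,|J(\cN,\omega)-J(\cN',\omega)|\leq\beta q^2+3\theta\,(6q\kappa)^\kappa\leq\epsilon/5.
\end{align*}
For arbitrary $\omega$, the state $\omega':=(1-\gamma)\omega+\gamma\,\omega_T\otimes\one/d$ is $\gamma$-mixed, and $\frac12\|\omega-\omega'\|_1\leq\gamma$. By Lemma \ref{lem:J} and (\ref{eq:gamma}),
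\begin{align*}
|J(\cN,\omega)-J(\cN',\omega)|\leq\frac{\epsilon}{5\ln2}+\frac\epsilon5\leq\frac\epsilon2.
\end{align*}
The first claim of Lemma \ref{lem:J} gives $\Delta(\cN,\cN')\leq\epsilon$.

It remains to count. The number of triples $(k,x,y)$ is at most $Z:=\kappa\,(q(2HY+1))^\kappa$, so there are at most $(16/\theta^2)^Z$ classes. Since $\log(1/\theta)=O(\kappa\ell)$, we have $\log Z=O(\kappa^2\ell)$. Hence $\log\log N(d,\epsilon)=O(\kappa^2\ell)=O(d^2\epsilon^{-1}\ell^4)$.
\end{proof}

\section{Secret-key distillation against eavesdroppers of unbounded dimension}\label{sect:key}
By (\ref{eq:nletter}), a protocol which is secure against one eavesdropper leaks at most about $\epsilon$ bits per source output to any other eavesdropper in her class. The following lemma restores strong security. It is a quantum version of the argument of Maurer and Wolf \cite{maurer00} and is proven in the appendix.

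\begin{lemma}\label{lem:amplify}
Let $M\geq2$, $0<\lambda_0<\frac14$ and $\lambda>0$. There is a number $j_0=j_0(M,\lambda_0,\lambda)$ with the following property. Suppose that an $(m,M,L)$ protocol satisfies $\Pr(K\neq K')\leq\lambda_0$ and $S(K|\Lambda E^m)\geq s$ for all members of a compound source $\fI$. Let $j\geq j_0$, and let $u$ be an integer with
\begin{align*}
0\leq u\leq j\,(s-2\lambda_0\log M-2).
\end{align*}
Then $j$ repetitions of the protocol, followed by one forward message of at most $2j\lceil\log M\rceil$ bits and local processing, give a $(jm,2^u,L',\lambda)$ protocol for $\fI$ with $L'\leq L^j\,4^{j\lceil\log M\rceil}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:interactive}]
Let $\fI,\fI'$ be compound sources with the following property. Each $\rho\in\fI$ can be written as $(\id\otimes\cN)(\psi)$ in such a way that $(\id\otimes\cN')(\psi)\in\fI'$ for some $\cN'$ with $\Delta(\cN,\cN')\leq\epsilon$. We claim that
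\begin{align}
K(\fI)\geq K(\fI')-\epsilon.\label{eq:transfer}
\end{align}
Take an $(m,M,L,\lambda_0)$ protocol for $\fI'$ and run it on $\rho\in\fI$. The probability of error depends only on $\rho_{AB}$, so it is at most $\lambda_0$. The protocol acts on $A^mB^m$ and commutes with the channels acting on the purifying systems. Lemma \ref{lem:tensor} with $R=K$ and $T=\Lambda$ gives
\begin{align}
S(K|\Lambda E^m)=H(K|\Lambda)-I(K;E^m|\Lambda)\geq S(K|\Lambda E'^m)-m\epsilon\geq\log M-\lambda_0-m\epsilon.\label{eq:leak}
\end{align}
By Lemma \ref{lem:amplify}, and by discarding fewer than $m$ source outputs, the rate $\frac1m((1-2\lambda_0)\log M-3)-\epsilon$ is achievable for $\fI$ whenever it is positive. A forward protocol stays a forward protocol. Letting $m\to\infty$ and $\lambda_0\to0$ proves (\ref{eq:transfer}).

The first assertion follows by applying (\ref{eq:transfer}) to $\fI$ and $\{\hat\rho:\rho\in\fI\}$ in both directions. For the second, let $\fI_0$ contain one member of $\fI$ for each class which contains one of the channels $\cN_\rho$, $\rho\in\fI$. Then apply (\ref{eq:transfer}) with $\fI'=\fI_0$. The inequality $K(\fI)\leq K(\fI_0)$ is trivial.
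\end{proof}

We turn to cqq sources. Clearly $0\leq F_k\leq\log|\cX|$. Taking products of Markov chains shows that $kF_k(p,\cB,\cE)$ is superadditive in $k$. By Fekete's lemma,
\begin{align*}
F(p,\cB,\cE):=\lim_{k\to\infty}F_k(p,\cB,\cE)=\sup_kF_k(p,\cB,\cE).
\end{align*}
We put $F(\fI):=\inf_{p\in\cP_\fI}F(p,\cB_p,\cE_p)$ and $\nu(r):=4r\log|\cX|+2g(r)$.

\begin{lemma}\label{lem:equi}
For all $k$, and with $r:=\frac12\|p-p'\|_1$, it holds
\begin{align*}
|F_k(p,\cB,\cE)-F_k(p',\cB',\cE')|\leq\Delta_H(\cB,\cB')+\Delta_H(\cE,\cE')+2\nu(r).
\end{align*}
\end{lemma}
\begin{proof}
For $p=p'$ this is immediate from Lemma \ref{lem:tensor}. It remains to vary $p$ with $\cB,\cE$ fixed. Let $(X_i,X_i')$, $i\in[k]$, be independent pairs with marginals $p,p'$ and $\Pr(X_i\neq X_i')=r$. A Markov chain $T\leftarrow U\leftarrow X'^k$ extends through this coupling to a chain $T\leftarrow U\leftarrow X^k$.

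Let $V$ be any cq channel, and let $B_i$ and $B_i'$ be its outputs on $X_i$ and $X_i'$. Put $G_i:=B_1\dots B_{i-1}B'_{i+1}\dots B'_k$. The chain rule gives
\begin{align*}
I(U;B^k|T)-I(U;B'^k|T)=\sum_{i=1}^k\big(I(U;B_i|TG_i)-I(U;B_i'|TG_i)\big).
\end{align*}
The two terms in the $i$th summand arise by applying $V$ to the last system of the states on $UTG_iX_i$ and on $UTG_iX_i'$. These states differ by at most $2r$ in trace norm. By Lemma \ref{lem:J}, each summand has modulus at most $\nu(r)$. Applying this to all channels in $\cB$ and $\cE$ gives $F_k(p,\cB,\cE)\geq F_k(p',\cB,\cE)-2\nu(r)$. The claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cqq}]
Let $\alpha:=\epsilon/7$. Fix a finite partition of $\fC_{|\cX|}$ into $\alpha$-classes. Also fix a finite partition of $\fP(\cX)$ into cells such that $2\nu(\frac12\|p-p'\|_1)\leq\alpha$ within each cell. The \emph{profile} of a triple $(p,\cB,\cE)$ consists of the cell of $p$, the set of classes which meet $\cB$, and the set of classes which meet $\cE$. There are finitely many profiles. By Lemma \ref{lem:equi}, the values of $F_k$ on two triples with the same profile differ by at most $3\alpha$ for every $k$. The same is then true for $F$.

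\emph{Uniform convergence.} Select one triple for each profile which occurs. Choose $k_0$ such that $F-F_k\leq\alpha$ on all selected triples for $k\geq k_0$. Then $0\leq F-F_k\leq7\alpha$ on every triple, and $k_0$ depends only on $|\cX|$ and $\epsilon$. Taking infima over $p\in\cP_\fI$ gives
\begin{align}
0\leq F(\fI)-F_k(\fI)\leq\epsilon\qquad(k\geq k_0).\label{eq:uniform}
\end{align}

\emph{Converse.} The usual argument \cite{devetak05,boche16} does not involve the eavesdropper's dimension. Take an $(n,M,L,\lambda)$ protocol with SMI and fix $p\in\cP_\fI$. The distribution of $(K,\Lambda)$ is the same for all members with marginal $p$. For each of them, the security condition and Fano's inequality give
\begin{align*}
H(K|\Lambda)-I(K;E^n|\Lambda)\geq\log M-\lambda,\qquad H(K|\Lambda)-I(K;B^n|\Lambda)\leq1+\lambda\log M.
\end{align*}
With $U=(K,\Lambda)$ and $T=\Lambda$ we obtain $(1-\lambda)\log M\leq nF(p,\cB_p,\cE_p)+1+\lambda$. Hence $\KS(\fI)\leq F(\fI)$.

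\emph{Achievability.} We first prepare finitely many protocols which do not depend on $\fI$. Consider a profile $\vartheta$ of a triple whose set $\cB$ consists of channels with output space $\cH_B$. Let $\cP_\vartheta$ be its cell. Let $\cB_\vartheta$ be the set of all cq channels with output space $\cH_B$ which lie in its receiver classes. Let $\cE_\vartheta$ contain one cq channel from each of its eavesdropper classes. We embed the outputs of these finitely many channels into a common space, which changes no information quantity. The cqq source
\begin{align*}
\fI_\vartheta:=\big\{(p,\,x\mapsto V(x)\otimes W(x)):\ p\in\cP_\vartheta,\ V\in\cB_\vartheta,\ W\in\cE_\vartheta\big\}
\end{align*}
lives on one finite-dimensional space. By Theorem \ref{thm:bj} and Lemma \ref{lem:equi}, its capacity $R_\vartheta:=\KS(\fI_\vartheta)\leq\log|\cX|$ satisfies
\begin{align}
R_\vartheta\geq F(p,\cB,\cE)-3\alpha\quad\text{for each triple $(p,\cB,\cE)$ with profile $\vartheta$.}\label{eq:Rtheta}
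\end{align}
Choose $0<\lambda_0<\frac14$ with $2\lambda_0\log|\cX|\leq\alpha/2$. Then choose $m\geq6/\alpha$ so large that for every $\vartheta$ there is an $(m,M_\vartheta,L_\vartheta,\lambda_0)$ protocol with SMI for $\fI_\vartheta$ with $\log M_\vartheta\geq m(R_\vartheta-\alpha)$.

Now let $\fI$ be given. We may assume $F(\fI)>6\alpha$, since otherwise $M=1$ suffices. The sender knows $p$, and hence the profile $\vartheta$ of $(p,\cB_p,\cE_p)$. She announces $\vartheta$, and the parties use the protocol for $\fI_\vartheta$. Note that $M_\vartheta\geq2$ by (\ref{eq:Rtheta}).

Let $(p,V)\in\fI$, and let $W\in\cE_\vartheta$ represent the class of $V_E$. Then $(p,V_B\otimes W)\in\fI_\vartheta$. The error probability of a forward protocol depends only on $(p,V_B)$, so it is at most $\lambda_0$. The state of $K\Lambda E^m$ depends only on $(p,V_E)$, and it results from applying $V_E^{\otimes m}$ to a copy of $X^m$. As in (\ref{eq:leak}), we get $S(K|\Lambda E^m)\geq s:=\log M_\vartheta-\lambda_0-m\alpha$. Our choices and (\ref{eq:Rtheta}) give
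\begin{align*}
s-2\lambda_0\log M_\vartheta-2\geq m(1-2\lambda_0)(R_\vartheta-\alpha)-m\alpha-3\geq m(R_\vartheta-3\alpha)\geq m(F(\fI)-6\alpha).
\end{align*}
For blocklength $n$, apply Lemma \ref{lem:amplify} with $j=\lfloor n/m\rfloor$ and $u=\lfloor jm(F(\fI)-6\alpha)\rfloor$. The key length $u$ does not depend on $\vartheta$. Since there are finitely many profiles, there is an $n_0(|\cX|,\dim\cH_B,\epsilon,\lambda)$ such that for $n\geq n_0$ the lemma applies to all of them and $u\geq n(F(\fI)-7\alpha)$. The communication rate is bounded independently of $n$.

Since $\epsilon$ was arbitrary, we conclude $\KS(\fI)=F(\fI)$. Together with (\ref{eq:uniform}), this proves the first, second and fourth claims.

\emph{Finite subsets.} Choose $p\in\cP_\fI$ with $F(p,\cB_p,\cE_p)\leq F(\fI)+\epsilon/3$. Among the members with marginal $p$, select one for each $\frac\epsilon3$-class met by $\cB_p$, with receiver channel in that class. Do the same for $\cE_p$. The resulting set $\fI_0$ has at most $2N(|\cX|,\epsilon/3)$ members. By Lemma \ref{lem:equi}, $F(\fI_0)\leq F(\fI)+\epsilon$. Since $\fI_0$ has only one sender marginal, $K_\rightarrow(\fI_0)=\KS(\fI_0)=F(\fI_0)$. This proves the third claim, whose lower bound is trivial.
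\end{proof}

\section{Uniform convergence of channel capacities}\label{sect:channels}
\begin{proof}[Proof of Theorem \ref{thm:channels}]
Let $\alpha:=\epsilon/5$. For each $\cN\in\fC_d$ fix a complementary channel $\cN^c$, which again belongs to $\fC_d$. Assign to $\cN$ the pair of $\alpha$-classes of $\cN$ and $\cN^c$, and select one channel for each pair which occurs. By Theorem \ref{thm:main}, finitely many channels are selected. Let $d'$ be their largest output dimension.

Let $\cN'$ be the selected channel with the same pair as $\cN$. In each expression in (\ref{eq:oneletter}), the channel enters through at most two mutual informations, one with its output and one with the output of its complement. Also, $\cN^c\otimes\cM^c$ is complementary to $\cN\otimes\cM$. Lemma \ref{lem:tensor} therefore gives
\begin{align}
\big|\Gamma^{(1)}((\cN\otimes\cM)^{\otimes k})-\Gamma^{(1)}((\cN'\otimes\cM)^{\otimes k})\big|\leq2k\alpha\label{eq:gammak}
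\end{align}
for all $k$, $\cM$ and $\Gamma$. Dividing by $k$ and passing to the limit proves the second claim.

Choose $k_0$ such that $\Gamma(\cN')-\frac1k\Gamma^{(1)}(\cN'^{\otimes k})\leq\alpha$ for all $k\geq k_0$, all three capacities, and all selected $\cN'$. Inequality (\ref{eq:gammak}) with trivial $\cM$ then shows $\Gamma(\cN)-\frac1k\Gamma^{(1)}(\cN^{\otimes k})\leq5\alpha$.
\end{proof}

\section{Discussion of the finite approximation}\label{sect:discussion}
This section shows in which respects Theorem \ref{thm:main} cannot be improved. Both examples are cq channels of the form
\begin{align}
V(j,\pm):=\frac{\one\pm g_j}{N},\label{eq:invol}
\end{align}
where the $g_j$ are traceless Hermitian unitaries on $\CC^N$.

\subsection{Approximation by simulation is impossible}
One might try to prove Theorem \ref{thm:main} by showing that each channel can be approximately converted into a member of a finite list and back. The next proposition excludes this. Its proof is the rigidity argument based on Kazhdan's property (T) which is known from operator theory \cite{voiculescu90,junge95}.

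\begin{proposition}\label{prop:lecam}
There are a constant $c>0$ and cq channels $V_1,V_2,\dots$ on an alphabet of $18$ letters such that, for all $i\neq i'$ and every quantum channel $\cD$,
\begin{align*}
\max_x\|\cD(V_i(x))-V_{i'}(x)\|_1\geq c.
\end{align*}
\end{proposition}
\begin{proof}
Let $D_b$ be the diagonal $3\times3$ matrix which changes the sign of the $b$th coordinate, and let $e_{ab}$, $a\neq b$, be the elementary matrices. The nine matrices $D_b$ and $e_{ab}D_b$ are involutions of determinant $-1$ which generate $GL_3(\ZZ)$. Call them $t_1,\dots,t_9$. This group has property (T) \cite{bekka08}. Thus there is a $c_0>0$ such that, in every unitary representation without nonzero invariant vectors, each unit vector is moved by at least $c_0$ by some $t_j$.

The group is infinite and residually finite, so it has infinitely many inequivalent irreducible unitary representations of finite dimension. We can therefore choose such representations $\pi_i$ for which the $\tilde\pi_i:=\pi_i\oplus(\pi_i\otimes\det)$ admit no nonzero intertwiners between each other. Define $V_i$ by (\ref{eq:invol}) with $g_j=\tilde\pi_i(t_j)$. These matrices are traceless.

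Let $g_j$ on $\CC^N$ and $g_j'$ on $\CC^{N'}$ belong to $i\neq i'$. Suppose that $\cD$, with Kraus operators $A_l$, converts $V_i$ into $V_{i'}$ with maximal error $\delta$. Then $\|\cD(g_j)/N-g_j'/N'\|_1\leq\delta$, so $\tr[g_j'\cD(g_j)]\geq(1-\delta)N$. In Hilbert--Schmidt norm,
\begin{align*}
\sum_l\|A_l\|_2^2=N,\qquad\sum_l\|g_j'A_lg_j-A_l\|_2^2=2N-2\,\tr[g_j'\cD(g_j)]\leq2\delta N.
\end{align*}
The representation $(A_l)_l\mapsto(\tilde\pi_{i'}(t)A_l\tilde\pi_i(t)^{-1})_l$ has no nonzero invariant vector. Hence $\delta\geq c_0^2/2$.
\end{proof}
By Theorem \ref{thm:main}, this sequence nevertheless has a subsequence which is Cauchy for $\Delta$. Its members deliver asymptotically the same information per use in every context, although none of them can simulate another.

\subsection{The number of classes is doubly exponential}
\begin{proposition}\label{prop:lower}
There is a constant $c>0$ such that $\log\log N(d,\epsilon)\geq c\,\epsilon^{-1/3}$ for all $d\geq8$ and all sufficiently small $\epsilon$.
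\end{proposition}
\begin{proof}
We use channels (\ref{eq:invol}) with $j\in\{0,1,2,3\}$. Further input letters can be added arbitrarily.

We first show that a reference system can test a long product of the $g_j$. The reference is a clock as in \cite{kitaev02}. Let $j_1,\dots,j_l$ be a word of even length $l\geq4$. Let $\cH_R$ have the basis $\ket t$, $t\in\ZZ/l\ZZ$, and put
\begin{align*}
\omega:=\frac1{4l}\sum_{t,\pm}\big(\ket t\pm\ket{t+1}\big)\big(\bra t\pm\bra{t+1}\big)\otimes\ket{j_t,\pm}\bra{j_t,\pm}.
\end{align*}
Applying $V$ gives the state $\frac1{lN}\big(\one+\frac12(U+U^*)\big)$, where $U:=\sum_t\ket{t+1}\bra t\otimes g_{j_t}$ is unitary. Both marginals are maximally mixed. Thus $(\ln2)I(R;E)$ is the average of $(1+\cos\phi)\ln(1+\cos\phi)$ over the eigenvalues $e^{i\phi}$ of $U$.

From $\ln(1+\cos\phi)=-\ln2+2\sum_{n\geq1}(-1)^{n+1}\cos(n\phi)/n$ we obtain
\begin{align*}
(1+\cos\phi)\ln(1+\cos\phi)=\sum_{n\geq0}f_n\cos n\phi,\qquad f_n=\frac{2(-1)^n}{n(n^2-1)}\quad(n\geq2).
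\end{align*}
We have $\tr\,U^n=0$ unless $l$ divides $n$. If $g_{j_l}\cdots g_{j_1}=\pm\one$, then $U^l=\pm\one$ and $(\ln2)I(R;E)=\sum_{v\geq0}(\pm1)^vf_{vl}$. All $f_{vl}$ with $v\geq1$ are positive. Consequently, two channels for which this product equals $\one$ and $-\one$, respectively, have information distance at least $2f_l\geq4/l^3$.

Next we construct channels on which exponentially many words have independently prescribed signs. Let $r\geq3$. The free product of three groups of order two, with generators $t_1,t_2,t_3$, is residually finite. Choose a finite quotient $G$ in which all reduced words of length at most $r$ are distinct. Let $\cW\subset G$ be the set of reduced words of length $r$ which begin with $t_1$ and end with $t_2$. Then $|\cW|\geq2^{r-3}$, and $\cW$ is disjoint from $\cW^{-1}$.

Take one qubit for each element of $G$, with Pauli matrices $X_w,Z_w$, and let $\Pi(w)$ permute the qubits by left multiplication with $w$. For a subset $\mathcal S\subset\cW$ define the Hermitian unitaries
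\begin{align*}
e:=X_1\prod_{s\in\mathcal S}Z_s,\qquad e_w:=\Pi(w)\,e\,\Pi(w)^{-1}=X_w\prod_{s\in\mathcal S}Z_{ws}.
\end{align*}
For $w\in\cW$ we have $w^{-1}\notin\mathcal S$. So $e$ and $e_w$ anticommute if $w\in\mathcal S$, and they commute otherwise. With one additional qubit, put $g_0:=e\otimes Z$ and $g_j:=\Pi(t_j)\otimes Z$ for $j=1,2,3$. Then $(e\,e_w)^2\otimes\one$ is a word of length $4r+4$ in $g_0,\dots,g_3$, and the word does not depend on $\mathcal S$. It equals $-\one$ if $w\in\mathcal S$ and $\one$ otherwise.

We have found at least $2^{2^{r-3}}$ channels with pairwise distances at least $4/(4r+4)^3$. Hence $\log\log N(d,\epsilon)\geq r-3$ whenever $\epsilon<4/(4r+4)^3$, which proves the claim.
\end{proof}

\subsection{Special case: Classical side information}
Suppose that all outputs of $\cN$ commute. Then $G_\cN(x,y)=\tr[\eta\,a_{x_1}\cdots a_{x_k}]$ does not depend on $y$ or on the order of the letters of $x$. In the proof of Theorem \ref{thm:main}, only $(\kappa+1)^q$ numbers have to be tabulated. For fixed $d$, the number of classes needed for such channels is therefore at most exponential in a polynomial of $1/\epsilon$. The second exponential in Proposition \ref{prop:lower} is an effect of noncommutativity.

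\section{Conclusion}
We have shown that quantum side information about a system of fixed size comes in finitely many types, up to an error of $\epsilon$ per use in mutual informations with its outputs. For secret-key distillation from compound memoryless sources, a bound on the eavesdropper's dimension can therefore be dispensed with. For channel coding, the blocklength needed to evaluate the classical, private and quantum capacities up to $\epsilon$ is bounded in terms of $\epsilon$ and the input dimension alone.

Several questions remain. For fixed $d\geq8$, our bounds place $\log\log N(d,\epsilon)$ between the orders $\epsilon^{-1/3}$ and $\epsilon^{-1}\log^4(1/\epsilon)$, and we do not know the correct exponent. We have no bound on the output dimension of the smallest member of a class. Finally, our coding theorems keep the legitimate receiver's space fixed. Closeness in information distance transfers secrecy from one eavesdropper to another, but it does not provide a common decoder for two receivers.

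\appendix
\section{Privacy amplification without dimension bounds}
We use three known facts. Let $K$ be classical with $M$ values, let $F$ be any quantum system, and let $H_{\min}^\delta$ denote the smooth min-entropy.
\begin{enumerate}
\item \emph{Asymptotic equipartition} \cite{tomamichel09}. For $0<\delta<1$ and $j\geq\frac85\log(2/\delta^2)$, the state of $j$ independent copies satisfies
\begin{align*}
H^\delta_{\min}(K^j|F^j)\geq jS(K|F)-4\log(2\sqrt M+1)\sqrt{j\log(2/\delta^2)}.
\end{align*}
\item \emph{Leftover hashing} \cite{tomamichel11}. Let $f$ be drawn independently from a two-universal family with $t$ output bits. The joint state of $f(K)$, $f$ and $F$ has trace distance (half the trace norm) at most $2\delta+2^{-(H_{\min}^\delta(K|F)-t)/2}$ from the state in which $f(K)$ is uniform and independent of $(f,F)$.
\item \emph{Continuity} \cite{winter16}. If two states have trace distance at most $r\leq1$, their values of $S(K|F)$ differ by at most $2r\log M+g(r)$.
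\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Let $w:=j\lceil\log M\rceil$, and embed $[M]^j$ into the field $\mathbb F_{2^w}$. Put
\begin{align*}
v:=\big\lceil j\big(2\lambda_0\log M+\tfrac54\big)\big\rceil .
\end{align*}
For $j\geq4$ we have $u+v\leq j(s-\frac12)\leq w$, since $s\leq\log M$. After the $j$ runs, the sender draws a uniform element $\zeta\in\mathbb F_{2^w}$. She publishes $\zeta$ and the first $v$ bits of the product $\zeta K^j$, and keeps the next $u$ bits as her key. For each $t\leq w$, the first $t$ bits of $\zeta K^j$ form a two-universal hash of $K^j$.

The receiver looks for a word within Hamming distance $2\lambda_0j$ of $K'^j$ which is consistent with the published bits. If there is exactly one, he computes his key from it. Otherwise he outputs a fixed value. By Hoeffding's inequality, $K^j$ lies in this Hamming ball except with probability $e^{-2\lambda_0^2j}$. The ball has at most $2^jM^{2\lambda_0j}$ elements. So a wrong word is consistent with probability at most $2^{-j/4}$, and the total error probability is at most $e^{-2\lambda_0^2j}+2^{-j/4}$.

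For secrecy, let $F=\Lambda E^m$ and $\delta=2^{-\sqrt j}$. By the first fact, $H^\delta_{\min}(K^j|F^j)\geq j(s-\frac14)$ once $j$ exceeds a number depending only on $M$. By the second fact, the $u+v$ bits are within trace distance $r_j:=2\cdot2^{-\sqrt j}+2^{-j/8}$ of being uniform and independent of $(\zeta,F^j)$. In this ideal state, the key has conditional entropy $u$ given the $v$ published bits, $\zeta$ and $F^j$. By the third fact, the actual conditional entropy falls short of $u$ by at most $2r_jw+g(r_j)$.

Both bounds tend to zero as $j\to\infty$, at a speed which depends only on $M$ and $\lambda_0$.
\end{proof}

\end{document}
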